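# A Sharp Trade-off Between Global and Local Convergence for Line-Search Levenberg–Marquardt Methods with Gain-Ratio Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Line-search variants of the Levenberg–Marquardt (LM) algorithm need only one damped linear solve per iteration. In the hybrid subspace LM (HSLM) algorithm of Hoang and Lewis, Armijo backtracking selects the step, and the damping is adjusted from the gain ratio of the accepted step alone. However, the global convergence proof assumes uniformly well-conditioned reduced systems. We determine what can be guaranteed without this assumption for problems with a bounded Lipschitz Jacobian and a Lipschitz gradient.

Consider any deterministic rule that computes the damping from past gain ratios, with unlimited backtracking and Armijo constant at most $1/2$. Let $q_k$ be its successive error ratios on a scalar linear problem, and suppose $\sup_kq_k<1$. We prove that the smallest squared gradient norm in $K$ iterations is, in the worst case, at least of order $(1+\sum_{k<K}q_k)^{-1}$, and that this order is attained. Thus Q-superlinear convergence excludes $O(\varepsilon^{-2})$ complexity, and summable error ratios exclude global convergence. The proof constructs problems with prescribed gain ratios.

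We also give an explicit problem with objective $\frac12(1+\|x\|^2)$. With the published thresholds and Armijo constant, any backtracking factor in $[0.501,1)$, and subspaces that reproduce the full step, HSLM converges to a non-stationary point of this problem from almost every starting point.

## 1 Introduction

The damping parameter of the Levenberg–Marquardt algorithm [1, 2] must be large enough to keep the iteration safe and must vanish for the iteration to converge quickly. These requirements are compatible. Methods that tie the damping to the residual norm and react to rejected steps reach a gradient of norm $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, up to a logarithm, and converge quadratically on regular zero-residual problems [3, 4]. Each rejection, however, costs another linear solve.

The HSLM algorithm of Hoang and Lewis [5] avoids this cost by backtracking along one direction and updating the damping from the gain ratio of the accepted step. They prove global convergence, and superlinear convergence under further conditions. Both theorems assume that the eigenvalues of the damped reduced matrices stay in a fixed interval $[m_B,M_B]\subset(0,\infty)$ [5, Assumption 4], which the algorithm does not enforce.

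Line searches are known to fail along poorly conditioned directions. Powell [6], Byrd, Marazzi and Nocedal [7], and Jarre and Toint [8] give examples for Newton's method, and Mascarenhas [9] gives one for Gauss–Newton. In the positive direction, Zoutendijk's theorem [10, Theorem 3.2] yields convergence when the conditioning deteriorates slowly enough. Interpolation examples in the style of Cartis, Gould and Toint [11] give sharp complexity bounds for trust-region methods whose model Hessians grow at a prescribed rate [12, 13].

These results leave open whether adaptive damping can prevent the failure. The counterexamples in [6–9] concern undamped methods, whereas the purpose of a gain-ratio update is to detect a poor model and increase the damping. One might therefore expect a suitable update to make the conditioning assumption unnecessary while keeping fast local convergence.

In this work, we determine how far deterministic gain-ratio updates can achieve this. We show that a history of bounded damping parameters $\mu_k$, with gain ratios $\rho_k$ bounded away from the Armijo constant, forces $\liminf\|g_k\|=0$ exactly when $\sum_k\rho_k^2\mu_k=\infty$ (Theorems 1 and 2). We then reproduce, on a difficult problem, the history that a rule observes on a linear one. This gives a sharp trade-off between the local error ratios and the global complexity (Theorem 4). The update in [5] fails on a $C^\infty$ problem for every choice of parameters (Theorem 3). With its published thresholds and suitable backtracking factors, it fails on a strongly convex quadratic objective (Theorem 5). The subspaces in these examples reproduce the full-space step, so no adequacy monitor can prevent the failure.

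Whitney extension and square-root residuals were used for Gauss–Newton counterexamples in [9]. Our placement of the iterates on a fractal curve draws on Assouad's embedding [14] and on Whitney's function that is nonconstant on an arc of critical points [15].

## 2 Background and notation

Let $r:\mathbb R^n\to\mathbb R^m$ have Jacobian $J$, and let $F=\frac12\|r\|^2$. Write $J_k=J(x_k)$, $g_k=\nabla F(x_k)$ and $H_k=J_k^\top J_k$. Fix $\alpha,\beta\in(0,1)$, $\delta>0$ and $\eta_{\min}\in(0,1]$.

We consider HSLM as analyzed in [5], with exact arithmetic and unlimited backtracking. Given $\mu_k>0$, it chooses a matrix $V_k$ with orthonormal columns such that $\|V_k^\top g_k\|^2\ge\eta_{\min}\|g_k\|^2$. It then sets

$$
s_k=-V_kB_k^{-1}V_k^\top g_k,\qquad B_k=\psi_k(V_k^\top H_kV_k),\qquad \psi_k(\lambda)=\lambda+\mu_k\max(\lambda,\delta),\tag{1}
$$

where $\psi_k$ acts on eigenvalues. Put $\Delta_k=-g_k^\top s_k$. The next iterate is $x_{k+1}=x_k+t_ks_k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying

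$$
F(x_k+ts_k)\le F(x_k)-\alpha t\Delta_k.\tag{2}
$$

By the formula for the predicted reduction in [5, Appendix F], the gain ratio is

$$
\rho_k=\frac{F(x_k)-F(x_{k+1})}{t_k(1-t_k/2)\Delta_k}.\tag{3}
$$

In particular, $\rho_k>\alpha$ at every iteration. The update in [5] is

$$
\mu_{k+1}=\begin{cases}\mu_k/\mu_{\rm down},&\rho_k\ge\rho_{\rm high},\\ \mu_k,&\rho_{\rm low}\le\rho_k<\rho_{\rm high},\\ \mu_{\rm up}\,\mu_k,&\rho_k<\rho_{\rm low},\end{cases}\tag{4}
$$

with $\mu_{\rm down},\mu_{\rm up}>1$. We allow any update based on the same information.

**Definition 1 (Gain-ratio rule).** A *gain-ratio rule* is a sequence of positive functions $\Phi_k$ that sets $\mu_k=\Phi_k(\rho_0,\dots,\rho_{k-1})$, where $\Phi_0$ is a constant. No continuity or bound on memory is required.

Worst-case bounds refer to the following class, where we always take $L\ge\delta$.

**Assumption 1 (The class $\mathcal P(L)$).** The maps $J$ and $\nabla F$ are $L$-Lipschitz on $\mathbb R^n$, $\|J\|^2\le L$ everywhere, $F(x_0)\le L$, and $F$ has compact level sets.

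A rule is *globally convergent* if every run on a problem in any $\mathcal P(L)$ either reaches a stationary point or satisfies $\liminf\|g_k\|=0$.

## 3 Construction of Worst-Case Problems

Our problems have two blocks of variables. A scalar variable $u$ carries a gradient that stays away from zero. A vector $w$ has very small Gauss–Newton curvature and forces the line search to take short steps. This section computes the step, reduces the prescription of a run to an interpolation problem, and states the interpolation tools.

### 3.1 Separated residuals

Call $V_k$ *complete* if its range contains the range of $H_k$. A complete subspace contains $g_k$ and is invariant under $H_k$, so both subspace errors in [5, Assumption 6] vanish.

All our examples have $\operatorname{rank}H_k\le2$. Any subspace containing two independent Gaussian probes $H_k\omega$ is therefore almost surely complete. This covers the subspace construction of [5, Appendix A] whenever $n\ge200$.

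**Lemma 1 (Step for separated residuals).** *Let $r(u,w)=(f(u),\sqrt{2\phi(w)})$, where $f:\mathbb R\to\mathbb R^{m-1}$ and $\phi:\mathbb R^{n-1}\to(0,\infty)$ are $C^1$. If $V_k$ is complete and $h_k=\nabla\phi(w_k)$, then*

$$
s_k=-\Big(\frac{\partial_uF(x_k)}{a_k},\frac{h_k}{b_k}\Big),\qquad a_k=\psi_k\big(\|f'(u_k)\|^2\big),\qquad b_k=\psi_k\Big(\frac{\|h_k\|^2}{2\phi(w_k)}\Big).\tag{5}
$$

*Proof.* Invariance gives $\psi_k(H_k)V_k=V_kB_k$, so $s_k=-\psi_k(H_k)^{-1}g_k$. The matrix $H_k$ is block diagonal, with blocks $\|f'(u_k)\|^2$ and $h_kh_k^\top/(2\phi(w_k))$. Each block of $g_k$ is zero or an eigenvector of the corresponding block. ∎

### 3.2 Prescribing a run

For $\gamma\in(0,1]$, consider

$$
r(u,w)=\big(\cos u,\ \sin u,\ \gamma u,\ \sqrt{2\phi(w)}\big),\qquad x_0=(1/\gamma,w_0).\tag{6}
$$

Then $F=\frac12+\frac12\gamma^2u^2+\phi(w)$. The next lemma finds values and gradients of $\phi$ that produce given step lengths and gain ratios.

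**Lemma 2 (Reduction to interpolation).** *Let $\mu_k>0$, $\rho_k>\alpha$ and $t_k\in\{1,\beta,\dots\}$ satisfy $\rho_k(1-t_k/2)\ge\alpha$. Let $w_k\in\mathbb R^{n-1}$, $d_k=w_{k+1}-w_k$, $\kappa>0$ and $C_0=2/\alpha+2\delta\kappa$. Suppose that, for all $k$,*

$$
\mu_k\|d_k\|^2\le\kappa\gamma^2t_k^2,\qquad 2\delta\kappa\gamma^2\max(1,\mu_k)\le1,\qquad C_0\gamma^2\sum_j\rho_jt_j\le1.\tag{7}
$$

*Then there are numbers $\phi_k\in[1,3]$ and multiples $h_k$ of $d_k$, satisfying*

$$
|\phi_{k+1}-\phi_k|\le C_0\gamma^2\rho_kt_k,\qquad \|h_k\|\le2\delta\mu_k\|d_k\|/t_k,\tag{8}
$$

*with the following property. Let $\phi$ be a positive $C^1$ function such that, for all $k$, $\phi(w_k)=\phi_k$, $\nabla\phi(w_k)=h_k$, and*

$$
\phi(w_k+\tau d_k)\ge\phi_k+\tau\gamma^2t_k\qquad\text{for all }\tau\ge1/\beta.\tag{9}
$$

*Then HSLM on (6), with complete subspaces and damping $\mu_k$, has iterates $(u_k,w_k)$ and gain ratios $\rho_k$. The sequence $u_k$ converges, and $\|g_k\|\ge\gamma/2$ for all $k$.*

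*Proof.* Set $a_k=\psi_k(1+\gamma^2)\ge1$, $u_0=1/\gamma$ and $u_{k+1}=u_k(1-\gamma^2t_k/a_k)$. Since $\gamma^2\sum t_k\le1/(\alpha C_0)\le1/2$, the sequence $\gamma u_k$ decreases within $[1/2,1]$.

Put $\phi_0=2$ and suppose $\phi_k\in[1,3]$ has been defined. Let $\sigma^2(b)=b^2\|d_k\|^2/(2\phi_kt_k^2)$. For $0\le b\le2\delta\mu_k$, (7) gives

$$
\sigma^2(b)\le2\delta^2\kappa\gamma^2\mu_k\le\delta\min(1,\mu_k).
$$

By the intermediate value theorem, some $b_k\in[\delta\mu_k,2\delta\mu_k]$ satisfies $b_k=\sigma^2(b_k)+\delta\mu_k=\psi_k(\sigma^2(b_k))$. Define

$$
h_k=-\frac{b_kd_k}{t_k},\qquad \Delta_k=\frac{\gamma^4u_k^2}{a_k}+\frac{b_k\|d_k\|^2}{t_k^2}\le(1+2\delta\kappa)\gamma^2,
$$

$$
\phi_{k+1}=\phi_k+\tfrac12\gamma^2(u_k^2-u_{k+1}^2)-\rho_kt_k(1-t_k/2)\Delta_k.
$$

The middle term lies in $[0,\gamma^2t_k]$, which proves (8). Summing (8) gives $|\phi_{k+1}-2|\le1$, so the induction continues.

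Now suppose $x_k=(u_k,w_k)$. Lemma 1 gives $s_k=(-\gamma^2u_k/a_k,\ d_k/t_k)$ and $-g_k^\top s_k=\Delta_k>0$. Every trial length before $t_k$ has the form $\tau t_k$ with $\tau\ge1/\beta$. At such a trial, the convex term $\frac12\gamma^2u^2$ decreases by at most $\tau\gamma^2t_k$. By (9), $F$ does not decrease, so the trial is rejected.

At $t_k$, the decrease is exactly $\rho_kt_k(1-t_k/2)\Delta_k\ge\alpha t_k\Delta_k$. This step is accepted and has gain ratio $\rho_k$. Finally, $\|g_k\|\ge\gamma^2u_k\ge\gamma/2$. ∎

### 3.3 Interpolation tools

For a sharp bound, we must allow the lengths $\|d_k\|$ to be merely square-summable. The points $w_k$ must still converge and remain well separated. A curve of the type constructed by Assouad [14] makes this possible; Appendix A gives a short proof.

**Lemma 3 (Snowflake curve).** *For $A=100$, there is a map $\Gamma:[0,1]\to\mathbb R^6$ with*

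$$
|T-T'|^{1/2}\le\|\Gamma(T)-\Gamma(T')\|\le A|T-T'|^{1/2}.
$$

We also use two classical results [16, Chapter VI, Theorems 4 and 2].

**Lemma 4 (Whitney extension and regularized distance).** *Let $E\subset\mathbb R^N$ be nonempty and compact. The following hold with a constant $C_N$ depending only on $N$.*

1. *Let $f:E\to\mathbb R$ and $h:E\to\mathbb R^N$ be bounded by $\Theta$. Suppose that $\|h(p)-h(p')\|\le\Theta\|p-p'\|$ and $|f(p')-f(p)-h(p)^\top(p'-p)|\le\Theta\|p-p'\|^2$ on $E$. Then some function on $\mathbb R^N$ with $C_N\Theta$-Lipschitz gradient has values $f$ and gradients $h$ on $E$.*
2. *There is a function $\varrho$, smooth off $E$, with $\operatorname{dist}(\cdot,E)\le\varrho\le C_N\operatorname{dist}(\cdot,E)$. Off $E$, it satisfies $\|\nabla\varrho\|\le C_N$ and $\|\nabla^2\varrho\|\le C_N/\operatorname{dist}(\cdot,E)$.*

It follows that $\varrho^2$ vanishes together with its gradient on $E$, and that its gradient is Lipschitz with a constant depending only on $N$.

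## 4 Convergence analysis

We first determine what a history $(\mu_k,\rho_k)$ implies about the gradients. We then apply the result to the history generated by a linear problem. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 4.1 Global Convergence

The upper bound is Zoutendijk's argument with one additional observation: a large gain ratio requires a step length that is large relative to the damping.

**Theorem 1 (Weighted descent bound).** *On $\mathcal P(L)$, every run with $\mu_k\le\bar\mu$ for all $k$ satisfies*

$$
\sum_k\rho_k^2\mu_k\|g_k\|^2\le C,
$$

*where $C$ depends only on $\alpha,\beta,\delta,\eta_{\min},L$ and $\bar\mu$.*

*Proof.* Since $\delta\mu_kI\preceq B_k\preceq(1+\mu_k)LI$, we have $\Delta_k\ge\delta\mu_k\|s_k\|^2$, and

$$
\Delta_k\ge\frac{\eta_{\min}\|g_k\|^2}{(1+\mu_k)L},\qquad \big|F(x_k)-F(x_k+ts_k)-t\Delta_k\big|\le\frac{Lt^2}{2\delta\mu_k}\Delta_k.\tag{10}
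$$

The second estimate gives $t_k\ge\min\{1,2\beta(1-\alpha)\delta\mu_k/L\}\ge c\mu_k$. It also gives $\rho_k\le2+Lt_k/(\delta\mu_k)\le Ct_k/\mu_k$. Hence

$$
F(x_k)-F(x_{k+1})\ge\tfrac12\rho_kt_k\Delta_k\ge c\rho_k^2\mu_k\|g_k\|^2.
$$

Summing over $k$ and using $F(x_0)\le L$ proves the claim. ∎

The next result is the converse. It requires no monotonicity or regular variation of either sequence.

**Theorem 2 (Realization of a history).** *Fix $\underline\rho>\alpha$ and $M>0$. There are $L_0,c>0$, depending only on $\alpha,\beta,\delta,\underline\rho$ and $M$, with the following property. Let $n\ge8$, and let*

$$
\mu_k>0,\qquad\rho_k\ge\underline\rho,\qquad\rho_k^2\mu_k\le M,\qquad S=\sum_k\rho_k^2\mu_k<\infty.
$$

*Then there is a problem $r:\mathbb R^n\to\mathbb R^4$ in $\mathcal P(L_0)$ on which HSLM, with complete subspaces and damping $\mu_k$, has gain ratios exactly $\rho_k$. Its iterates converge, and*

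$$
\|g_k\|^2\ge\frac{c}{1+S}\qquad\text{for all }k.
$$

*Proof.* We take $n=8$. For larger $n$, add $\frac12\|w'\|^2$ to $\phi$ and start the extra variables $w'$ at zero. Constants below depend only on the five listed parameters.

*Step 1: scales.* Define $\theta\in(0,1)$ by $\theta^{-1}=1+1/(4A^2)$, and put

$$
\nu_k=\sup_j\theta^{|k-j|}\rho_j^2\mu_j.
$$

Then $\rho_k^2\mu_k\le\nu_k\le M$, $\ \theta\le\nu_{k+1}/\nu_k\le\theta^{-1}$, and $\sum\nu_k\le2S/(1-\theta)$.

Let $t_k$ be the largest power of $\beta$ not exceeding $(\underline\rho-\alpha)\nu_k/(M\rho_k)$, a number less than one. Then

$$
c\nu_k\le\rho_kt_k\le C\nu_k,\qquad \rho_k(1-t_k/2)\ge\underline\rho-\tfrac12(\underline\rho-\alpha)\ge\alpha.
$$

For a small constant $c_0\le1$, set

$$
\gamma^2=\frac{c_0}{1+S},\qquad\ell_k=\gamma\sqrt{\nu_k},\qquad T_k=\sum_{j\ge k}\ell_j^2.
$$

We require $c_0\le(1-\theta)/2$, so that $T_0\le1$. Define

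$$
z_k=\Gamma(T_k),\qquad w_k=\big((-1)^k\ell_k,\ z_k\big)\in\mathbb R^7.
$$

Since $\|d_k\|\le\ell_k+\ell_{k+1}+A\ell_k\le C\ell_k$, we obtain

$$
\mu_k\|d_k\|^2\le C\gamma^2\nu_k^2/\rho_k^2\le\kappa\gamma^2t_k^2,
$$

with $\kappa$ independent of $c_0$. Also $\mu_k\le M/\alpha^2$ and $\gamma^2\sum\rho_kt_k\le Cc_0$. We can therefore fix $c_0$ so that (7) holds. Lemma 2 supplies data with

$$
\|h_k\|\le C\ell_k,\qquad|\phi_i-\phi_j|\le C|T_i-T_j|.\tag{11}
$$

*Step 2: interpolation.* Add the limiting data $T_\infty=\ell_\infty=0$, $z_\infty=\Gamma(0)$, $w_\infty=(0,z_\infty)$, $h_\infty=0$ and $\phi_\infty=\lim\phi_k$. The set $E=\{w_k:0\le k\le\infty\}$ is compact. For $i<j\le\infty$,

$$
|\ell_i-\ell_j|^2\le|\ell_i^2-\ell_j^2|\le(\theta^{-1}-1)\sum_{i\le k<j}\ell_k^2=\frac{T_i-T_j}{4A^2}.
$$

Lemma 3 therefore gives

$$
|\ell_i-\ell_j|\le\frac{\|z_i-z_j\|}{2A},\qquad\ell_i^2\le T_i-T_j\le\|z_i-z_j\|^2.\tag{12}
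$$

In particular, $\ell_i+\ell_j\le3\|w_i-w_j\|$. Together with (11), this shows that for all $i\ne j$,

$$
\|h_i-h_j\|\le C\|w_i-w_j\|,\qquad|\phi_j-\phi_i-h_i^\top(w_j-w_i)|\le C\|w_i-w_j\|^2.
$$

Lemma 4 yields an interpolant $\phi^0$ with $C$-Lipschitz gradient. Set $\phi=\phi^0+\Lambda\varrho^2$, which has the same values and gradients on $E$.

Let $e=\operatorname{dist}(w,E)$. Expanding $\phi^0$ about a nearest point of $E$ gives $\phi(w)\ge1-Ce-Ce^2+\Lambda e^2$. For a sufficiently large constant $\Lambda$, therefore,

$$
\phi(w)\ge\tfrac12+\operatorname{dist}(w,E)^2.\tag{13}
$$

*Step 3: rejection of longer steps.* Let $p=w_k+\tau d_k$ with $\tau\ge1/\beta$. Fix $j\le\infty$ and put $D=\|p-w_j\|$. The first coordinate of $p$ has absolute value $\ell_{k+1}+(\tau-1)(\ell_k+\ell_{k+1})$. By (12),

$$
D\ge(\tau-1)\ell_k+\ell_{k+1}-\ell_j\ge(\tau-1)\ell_k-\frac{\|z_j-z_{k+1}\|}{2A}.
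$$

The other coordinates give $\|z_j-z_{k+1}\|\le D+(\tau-1)A\ell_k$. Combining the two estimates yields $D\ge(\tau-1)\ell_k/3$. Thus $\operatorname{dist}(p,E)\ge(1-\beta)\tau\ell_k/3$. Expanding $\phi^0$ about $w_k$, we obtain

$$
\phi(p)\ge\phi_k+\Big(\frac{\Lambda(1-\beta)^2}{9}-C\Big)\tau^2\ell_k^2,
$$

with $C$ independent of $\Lambda$. Since $\gamma^2t_k\le C\ell_k^2$, condition (9) holds once $\Lambda$ is fixed sufficiently large. Lemma 2 now gives the prescribed gain ratios, convergence of the iterates, and $\|g_k\|^2\ge c_0/(4(1+S))$.

*Step 4: the problem class.* We have $F(x_0)=3$, and $\nabla F$ is $C$-Lipschitz. The level sets are compact by (13). A nonnegative function with $C$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2C\phi$, so $\nabla\sqrt{2\phi}$ is bounded. This gradient is locally Lipschitz, and almost everywhere its derivative is

$$
(2\phi)^{-1/2}\Big(\nabla^2\phi-\frac{\nabla\phi\,\nabla\phi^\top}{2\phi}\Big),
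$$

which is bounded by (13). The first three residuals in (6) have first and second derivatives bounded by one. Hence the problem lies in $\mathcal P(L_0)$. ∎

The two theorems characterize global convergence for bounded rules that never answer a better ratio with more damping.

**Corollary 1 (Globally convergent rules).** *Every globally convergent gain-ratio rule satisfies*

$$
\sum_k\rho_k^2\,\Phi_k(\rho_0,\dots,\rho_{k-1})=\infty\qquad\text{for every sequence }\rho_k\ge1.
$$

*This condition is also sufficient if the $\Phi_k$ are uniformly bounded and nonincreasing in each argument.*

*Proof.* If the sum is finite for some sequence, Theorem 2 realizes that history. By induction, the rule chooses the prescribed damping on the resulting problem, and so it fails.

For sufficiency, take an infinite run and put $\rho_k'=\max(1,\rho_k)\le\rho_k/\alpha$. The damping $\mu_k'$ assigned to this modified history is at most $\mu_k$. Hence $\sum\rho_k^2\mu_k\ge\alpha^2\sum(\rho_k')^2\mu_k'=\infty$, and Theorem 1 applies. ∎

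Rule (4) violates the condition, because constant ratios $\max(1,\rho_{\rm high})$ make the damping decay geometrically. For this rule, additional smoothness does not help. The proof is in Appendix B.

**Theorem 3 (Smooth failure for all parameters).** *For every choice of $\alpha,\beta,\delta,\mu_0$ and the parameters in (4), there are a $C^\infty$ residual $r:\mathbb R^3\to\mathbb R^4$ and a starting point from which HSLM, with complete subspaces, converges to a non-stationary point. The objective has compact level sets.*

These runs satisfy Assumptions 1–3 of [5]. Thus no choice of parameters allows Assumption 4 to be removed from its global convergence theorem.

### 4.2 Local Convergence

We measure local speed on the scalar linear problem $r(x)=\sqrt\delta\,x$, with $x_0\ne0$. Assume $\alpha\le1/2$, since otherwise (2) rejects even the exact Gauss–Newton step on this problem. Here $s_k=-x_k/(1+\mu_k)$, the unit step is accepted, and

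$$
q_k:=\frac{|x_{k+1}|}{|x_k|}=\frac{\mu_k}{1+\mu_k},\qquad\rho_k=1+q_k.\tag{14}
$$

Each gain-ratio rule thus determines a sequence of *local error ratios* $q_k$, independent of $x_0$. Convergence on this problem is Q-superlinear when $q_k\to0$. These ratios determine the best possible global guarantee.

**Theorem 4 (Global–local trade-off).** *Let $\alpha\le1/2$ and $\bar q\in(0,1)$. There are $L_0,c>0$, depending only on $\alpha,\beta,\delta$ and $\bar q$, such that the following hold.*

1. *Let a gain-ratio rule have local error ratios $q_k\le\bar q$. For every $K$ and every $n\ge8$, some problem in $\mathcal P(L_0)$ gives, with complete subspaces,*
$$
\min_{k\le K}\|g_k\|^2\ge\frac{c}{1+\sum_{k<K}q_k}.
$$
*If $\sum_kq_k<\infty$, then on some problem in $\mathcal P(L_0)$ the iterates converge to a non-stationary point.*
2. *Every sequence $q_k\in(0,\bar q]$ is the sequence of local error ratios of a rule that satisfies*
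$$
\min_{k\le K}\|g_k\|^2\le\frac{C}{1+\sum_{k<K}q_k}
$$
*for all $K$ and all runs on $\mathcal P(L)$. Here $C$ depends only on $\alpha,\beta,\delta,\eta_{\min},\bar q$ and $L$.*

*Proof.* (1) Take the history (14) generated by the rule. It satisfies $\rho_k\ge1$ and $\rho_k^2\mu_k\le Mq_k$, where $M=4/(1-\bar q)$. Keep this history for $k<K$, and continue it with $(\mu_k,\rho_k)=(2^{-k},1)$. Theorem 2 applies with $\underline\rho=1$ and $S\le2+M\sum_{k<K}q_k$.

By induction, the rule observes the same first $K$ gain ratios on the constructed problem as on the linear one. It therefore chooses the same $\mu_0,\dots,\mu_{K-1}$ and generates the prescribed $x_0,\dots,x_K$. This proves the bound. If $\sum q_k<\infty$, apply Theorem 2 to the entire history.

(2) Use $\mu_k=q_k/(1-q_k)$, regardless of the gain ratios. On every run, $\rho_k^2\mu_k\ge\alpha^2q_k$. Theorem 1 and $\|g_0\|^2\le2L^2$ give the bound. ∎

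Table 1 lists the consequences. The rates in its third and fourth rows also arise for trust-region methods with growing model Hessians [12, 13]. Here they are forced on every rule with the given local behavior.

**Table 1.** Best worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ on $\mathcal P(L_0)$, as $\varepsilon\to0$, among gain-ratio rules with given local error ratios.

| Local error ratios | Iterations |
|---|---|
| constant | $\Theta(\varepsilon^{-2})$ |
| $q_k\to0$ | not $O(\varepsilon^{-2})$ |
| $q_k\asymp k^{-p}$, $0<p<1$ | $\Theta(\varepsilon^{-2/(1-p)})$ |
| $q_k\asymp1/k$ | $\exp\Theta(\varepsilon^{-2})$ |
| summable, including every Q-order above one | infinite |

The obstruction disappears if the update receives one bit from the line search. The proof is the usual count of successful and unsuccessful iterations; see, for example, [17].

**Proposition 1 (One bit suffices).** *Let $\bar t\in(0,1]$ and $\rho_{\rm low}\le\rho_{\rm high}\le1$. Modify HSLM at iterations where no trial length $t\ge\bar t$ satisfies (2): set $\mu_{k+1}=\mu_{\rm up}\mu_k$, and either finish the backtracking or keep $x_k$. Use (4) at all other iterations. This method reaches $\|g_k\|\le\varepsilon$ on $\mathcal P(L)$ in $O(\varepsilon^{-2})$ iterations. If $\alpha\le1/2$, it also has $q_k\le\mu_0\mu_{\rm down}^{-k}$.*

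*Proof.* If $\mu_k\ge\mu^*:=L/((1-\alpha)\delta)$, then (10) gives $t_k=1$ and $\rho_k\ge1$. Hence $\mu_k\le\max(\mu_0,\mu_{\rm up}\mu^*)$ for all $k$.

Suppose $\|g_k\|>\varepsilon$ for $k<K$, and let $N$ of these iterations accept a length $t\ge\bar t$. By (2) and (10), $N\le C\varepsilon^{-2}$. Since $\mu_K\ge\mu_0\mu_{\rm up}^{K-N}\mu_{\rm down}^{-N}$ and $\mu_K$ is bounded, $K\le C(1+N)$. The last claim follows from (14). ∎

## 5 An Explicit Example

The preceding problems are adapted to one starting point. The settings reported in [5] are $\rho_{\rm low}=\rho_{\rm high}=0$, $\alpha=10^{-3}$, $\mu_0=10$, $\mu_{\rm down}=2$ and $\delta=10^{-8}$, with $\beta$ unspecified. For these thresholds, failure occurs on the analytic problem

$$
r(u,v)=\big(u,\sqrt{1+\|v\|^2}\big),\qquad x=(u,v)\in\mathbb R\times\mathbb R^{n-1},\qquad F(x)=\tfrac12(1+\|x\|^2).\tag{15}
$$

**Theorem 5 (Failure on a quadratic objective).** *Apply HSLM with rule (4) and complete subspaces to (15), with $n\ge2$. In each of the following cases, the iterates converge to a non-stationary point $(u_\infty,0)$, $u_\infty\ne0$.*

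1. *The parameters satisfy $\rho_{\rm high}\le\alpha$ and $2\beta(1-\alpha)>1$. The starting point has $u_0\ne0$, and $\|v_0\|$ lies outside a certain countable set. This includes almost every starting point.*
2. *The parameters are those listed above, with $\beta=1/2$. The starting point satisfies $\|x_0\|<10^{-5}$ and $\|v_0\|>10^{-5}|u_0|>0$.*

*Proof.* Since $\rho_k>\alpha\ge\rho_{\rm high}$, we have $\mu_k=\mu_0\mu_{\rm down}^{-k}$. By Lemma 1, $v_k$ stays on the line spanned by $v_0$, so we treat it as a signed scalar. Put

$$
\sigma_k^2=\frac{v_k^2}{1+v_k^2},\qquad a_k=\psi_k(1)>1,\qquad b_k=\psi_k(\sigma_k^2)\le a_k,\qquad\tau_k=\frac{t_k}{b_k}.
$$

Then $u_{k+1}=(1-t_k/a_k)u_k$ and $v_{k+1}=(1-\tau_k)v_k$. For $v_k\ne0$, define

$$
R_k=\frac{u_k^2b_k}{a_kv_k^2},\qquad Q_k=\frac{u_k^2\delta\mu_k}{v_k^2},\qquad X_k=\frac{1+R_k}{1+R_kb_k/a_k}.
$$

Let $\zeta=2\beta(1-\alpha)$. Condition (2) is equivalent to $t\le2(1-\alpha)\Delta_k/\|s_k\|^2=2(1-\alpha)b_kX_k$. Consequently,

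$$
\min(1/b_k,\zeta X_k)\le\tau_k\le2(1-\alpha)(1+R_k),\qquad X_k\ge\max\big\{1,\tfrac12\min(R_k,1/b_k)\big\}.\tag{16}
$$

(1) For fixed $k$ and $t_k$, the map $v_k\mapsto v_{k+1}$ agrees at each point with one of two nonconstant rational functions. It is therefore finite-to-one. There are countably many finite sequences of step lengths, so only countably many $v_0$ can lead to some $v_k=0$. Exclude these values.

Both $u_k^2$ and $u_k^2+v_k^2$ decrease, so $v_k^2$ converges. A positive limit would keep $t_k\Delta_k$ bounded away from zero, by (16), which contradicts (2). Hence $v_k\to0$ and $b_k\to0$. The sequence $u_k$ is monotone. Suppose, for contradiction, that $u_k\to0$.

For large $k$ we have $b_k=\sigma_k^2+\delta\mu_k\le1/4$ and $\tau_k\ge\zeta>1$. Moreover,

$$
Q_k/a_0\le R_k\le Q_k+u_k^2,\qquad Q_{k+1}\le Q_k/(\tau_k-1)^2.
$$

If $Q_k\ge4a_0$, then (16) gives $\tau_k\ge2$, so $Q_{k+1}\le Q_k$. Otherwise, $Q_{k+1}\le4a_0/(\zeta-1)^2$. Thus $Q_k$, $R_k$ and $\tau_k$ are bounded.

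If $R_k\le\alpha/2$, then $1<\tau_k\le2-\alpha$. If $R_k>\alpha/2$ and $k$ is large, then $Q_k\ge\alpha/4$, so $v_k^2\le C\mu_k$. In either case,

$$
v_{k+1}^2\le(1-\alpha)^2v_k^2+C\mu_k.
$$

It follows that $\sum v_k^2<\infty$ and $\sum t_k\le C\sum b_k<\infty$. Then $\prod(1-t_k/a_k)>0$, contradicting $u_k\to0$.

(2) Put $m_k=\delta\mu_k=10^{-7}2^{-k}$ and $Y_k=v_k^2/m_k$, so that $Q_kY_k=u_k^2<10^{-10}$. We show by induction that $0<Y_k\le0.1$ and $Q_k\le6000$. Both bounds hold at $k=0$.

Assuming them at $k$, we have $m_k\le b_k\le1.1m_k$ and $Q_k/11\le R_k\le1.1Q_k$. By (16), $t_k/m_k\ge\tau_k\ge0.999$. But $t_k/m_k$ is a power of two times $10^7\cdot2^{-23}=1.192\ldots$. Hence either $1.08\le\tau_k\le1.2$ or $\tau_k\ge2.16$. Also,

$$
Y_{k+1}=2(\tau_k-1)^2Y_k,\qquad Q_{k+1}\le\frac{Q_k}{2(\tau_k-1)^2}.
$$

If $Q_k\ge66$, then (16) gives $\tau_k\ge2$, so $Q_{k+1}\le Q_k$. Otherwise, $Q_{k+1}\le66/(2\cdot0.08^2)<6000$.

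If $\tau_k\le1.2$, then $Y_{k+1}\le Y_k$. Otherwise (16) gives $R_k\ge0.08$, and hence $\tau_k\le27R_k\le30Q_k$. In that case $Y_{k+1}\le1800\,Q_ku_k^2<0.1$. This completes the induction.

Thus $v_k\to0$, and (16) gives $t_k\le15000\,m_k$. Therefore $\sum t_k\le0.003$ and $|u_\infty|\ge0.997|u_0|$. ∎

**Remark.** The radius in part 2 is a matter of units. Replacing $r(x)$ by $\lambda r(x/\lambda)$, with $\lambda>0$, multiplies every run by $\lambda$.

## 6 Discussion

We have determined the cost of separating step acceptance from damping adjustment. The rejected trial points show that the model is unreliable, but the gain ratio at the accepted point can be identical to that of a linear problem. A rule that sees only this ratio must damp the two problems in the same way.

The lower bounds do not depend on spectral damping. When $\delta\ge2$, all eigenvalues of $H_k$ in Lemma 2 and in the linear test problem are at most $\delta$. The step (1) is then the classical LM step with shift $\delta\mu_k$.

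The results do not contradict the theorems or experiments of [5]. Its conditioning assumption fails on our runs that converge to non-stationary points. Its implementation limits backtracking to ten trials, and the follow-up [18] increases the damping after an unsuccessful step. Proposition 1 shows that combining these two safeguards removes the need for the conditioning assumption on $\mathcal P(L)$, which no tuning of (4) can do.

The analysis has several limits. Theorem 4 concerns one-step error ratios, and its second part allows fast multi-step convergence by alternating fixed and vanishing damping. The hard problems have nonzero residuals, and the sharp bound is proved for Lipschitz Jacobians rather than for $C^\infty$ data. Whether randomized gain-ratio rules obey the same trade-off remains open.

## Appendix

### A Construction of the snowflake curve

*Proof of Lemma 3.* Identify $\mathbb R^6$ with $\mathbb C^3$ and define

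$$
G_l(T)=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ 3)}2^{-j}e^{\mathrm i4^jT},\qquad l=0,1,2.
$$

Let $h=|T-T'|\in(0,1]$, and choose $j\ge0$ with $\xi=4^jh\in(1/2,2]$. Between $T$ and $T'$, the term of index $j'$ changes by at most $\min(2^{j'}h,2^{1-j'})$. The sum of these bounds is at most

$$
2^{j+1}h+2^{1-j}=\big(2\sqrt\xi+2/\sqrt\xi\big)\sqrt h\le5\sqrt h.
$$

The term of index $j$ changes by $2^{1-j}\sin(\xi/2)\ge0.8\sqrt{\xi h}$. The other terms in its residue class change in total by at most

$$
\frac{2^jh+2^{1-j}}{7}=\frac{1+2/\xi}{7}\sqrt{\xi h}\le\frac57\sqrt{\xi h}.
$$

That component therefore changes by at least $\sqrt h/20$. Take $\Gamma=20(G_0,G_1,G_2)$. ∎

### B A smooth example for the threshold rule

*Proof of Theorem 3.* Prescribe $\rho_k=\max(1,\rho_{\rm high})$. Rule (4) then gives $\mu_k=\mu_0\lambda^{2k}$, where $\lambda=\mu_{\rm down}^{-1/2}$. Let $t_k$ be the largest power of $\beta$ not exceeding $(1-\alpha)\lambda^k$, so that $\rho_k(1-t_k/2)\ge\alpha$. Put

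$$
w_k=\gamma\Big(\cos\frac1{k+1},\ \sin\frac1{k+1}\Big).
$$

Since $\|d_k\|\le\gamma$, the first condition in (7) holds with $\kappa=\mu_0/(\beta(1-\alpha))^2$. Fix $\gamma$ small enough for the other two. From now on, constants may depend on $\gamma$.

The data from Lemma 2 satisfy $|\phi_k-\phi_\infty|+\|h_k\|\le C\lambda^k$, where $\phi_\infty=\lim\phi_k$. Moreover, $\|d_k\|\asymp(k+1)^{-2}$, and $\|w_i-w_j\|\ge\max(\|d_i\|,\|d_j\|)$ for $i\ne j$. The discs $D_j$ with center $w_j$ and radius $\|d_j\|/3$ are therefore disjoint.

Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one near the origin and is supported in the disc of radius $1/3$. Define

$$
\phi^0(w)=\phi_\infty+\sum_j\chi\Big(\frac{w-w_j}{\|d_j\|}\Big)\big(\phi_j-\phi_\infty+h_j^\top(w-w_j)\big),\qquad\phi=\phi^0+\Lambda(\|w\|^2-\gamma^2)^2.
$$

The $j$-th summand has $C^N$ norm $O(\lambda^j(j+1)^{2N})$ for every $N$, so $\phi$ is $C^\infty$. It interpolates the data and is coercive. By (7) and (8), $\|h_j\|\|d_j\|\le1$, and hence $\phi\ge2/3$.

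It remains to verify (9). Let $p=w_k+\tau d_k$ and $\xi=\tau\|d_k\|$, with $\tau\ge1/\beta$. Since $w_k$ and $w_{k+1}$ lie on the circle of radius $\gamma$,

$$
\|p\|^2-\gamma^2=\tau(\tau-1)\|d_k\|^2\ge(1-\beta)\xi^2.
$$

If $p\in D_j$, then $j\ne k$ and $\xi\ge\frac23\|d_j\|$. In that case $|\phi^0(p)-\phi_\infty|\le C\lambda^j\le C\|d_j\|^4\le C\xi^4$. Outside the discs, $\phi^0(p)=\phi_\infty$. Finally, $|\phi_k-\phi_\infty|+\tau\gamma^2t_k\le C\xi^4$. Therefore

$$
\phi(p)-\phi_k-\tau\gamma^2t_k\ge\big(\Lambda(1-\beta)^2-C\big)\xi^4\ge0
$$

for large $\Lambda$. By Lemma 2, the iterates converge and $\|g_k\|\ge\gamma/2$ for all $k$. ∎
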